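# Bayes-Optimal Clustering in Attractive Directed Blockmodels Is Local on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the smallest possible error in directed graph clustering can be reached efficiently. For the source–target directed stochastic block model (DSBM) with homogeneous edge density, we prove that inspecting the radius-$R$ neighbourhood of each vertex gives an error rate within $C\log^2R/\sqrt R$ of the Bayes error. The underlying graph is arbitrary and $C$ is an absolute constant. The result extends to any number of ordered communities with a totally positive meta-graph, and it yields a linear-time algorithm for every fixed accuracy. These models therefore have no information–computation gap on any graph. The proof rests on an entropy inequality for rearranged posterior samples, which applies to all log-supermodular observations of independent labels. We also determine the limiting Bayes error of the constant-degree DSBM with two balanced communities, for all edge densities.

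**Keywords:** graph clustering, directed graphs, Bayes error, local algorithms, total positivity, belief propagation.

## 1. Introduction

Directed graph clustering looks for groups of vertices that send and receive edges in the same way. In migration, lending and competition networks, much of this information lies in the orientation of the edges.

Cucuringu et al. (2020) studied this problem through the DSBM and a Hermitian adjacency matrix. Cucuringu, Dong and Zhang (2024) showed that maximum likelihood estimation for two communities maximizes a Hermitian quadratic form. For $N$ vertices, equal communities and edge density $p$, they bounded the error rate of its spectral relaxation by $O(\log N/(Np))$. Their open directions include several communities, heterogeneous degrees, and a Bayesian treatment of side information. At constant degree, Coste and Stephan (2021) analysed a spectral method and Wilinski et al. (2019) used the cavity method. These works do not prove that an efficient method attains the optimal error.

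Such a statement is delicate, because many block models are believed to have a gap between optimal and efficiently attainable accuracy (Decelle et al., 2011). Two lines of work rule out a gap in special cases.

The first treats two symmetric communities on a sparse undirected random graph. Following Mossel et al. (2016), Kanade et al. (2016) and Mossel and Xu (2016), Yu and Polyanskiy (2022) proved that belief propagation has at most one nontrivial fixed point. This approach needs tree-like neighbourhoods and a symmetry between the labels.

The second allows general observations but restricts the geometry. El Alaoui and Montanari (2021) proved that local algorithms are optimal on amenable graphs, such as grids, once a small fraction of the labels is revealed. They also showed that this can fail on random regular graphs.

We find a third mechanism, which concerns only the likelihood. When the edge density is homogeneous, the real part of the Hermitian matrix of Cucuringu, Dong and Zhang is entrywise nonnegative. Every observed edge pulls the labels of its endpoints together, whichever way it points. We call such models *attractive*. Our contributions are as follows.

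1. **Locality on every graph.** In an attractive DSBM, the radius needed to approach the Bayes error does not depend on the underlying graph (Theorem 1). We assume no degree bound, tree structure, amenability or side information.

2. **A general principle.** Posterior marginals are local for all attractive observations of independent labels on a sparse hypergraph, uniformly over priors and noise laws (Theorem 2). Moreover, $o(N)$ bits of side information never help (Proposition 3).

3. **Optimal algorithms.** A linear-time algorithm comes within any fixed $\epsilon$ of the Bayes error on every graph (Theorem 4). For the constant-degree DSBM we prove that belief propagation is optimal, including in regimes that are not attractive (Theorem 5).

Attractiveness is known to make maximum likelihood a minimum cut problem (Greig et al., 1989). The Bayes rule instead requires summing over labellings. For ferromagnetic Ising models with arbitrary fields, approximating such sums is #BIS-hard (Goldberg and Jerrum, 2007), and the recent #BIS algorithm of Liu and Yin (2026) takes time $\exp(\widetilde O(N^{1/3}))$. We use the fact that the data are drawn from the model.

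Several ingredients have earlier sources. We use the rearrangement inequality of Lorentz (1953). Sorting sequentially coupled samples is the idea behind the transport proof by Gozlan et al. (2019) of the Ahlswede–Daykin theorem, and Ruozzi (2012) sorts configurations across graph covers. The locality of maximum flow (Csóka, 2010) is a zero-temperature relative of our result. Our new step is to sort, at each vertex, over all data that agree with its local view, and then to compare the entropy of the result with that of the prior.

Section 2 sets up the problem and Section 3 states the results. Section 4 proves the locality theorems, Section 5 analyses the algorithm, and Section 6 discusses limitations. The remaining proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1 Basic notations

The vertex set is $\mathcal V=\{1,\dots,N\}$, and each vertex has a label $\sigma_u\in\{0,\dots,k-1\}$, where $k\ge2$. We write $\vee,\wedge$ for coordinatewise maximum and minimum, and $J$ for the all-one matrix. A function $g$ is *supermodular* if $g(s\vee t)+g(s\wedge t)\ge g(s)+g(t)$. A nonnegative matrix is $\mathrm{TP}_2$ if all its $2\times2$ minors are nonnegative.

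Logarithms are natural. We use $H$ for entropy, $I$ for mutual information, $\mathrm{KL}$ for relative entropy and $d_{\rm TV}$ for total variation distance. The binary entropy function $h$ satisfies
$$2x(1-x)\le h(x)\le 2\sqrt{x(1-x)},\qquad h(x)\le x\log M+1/M\quad(M\ge1).\tag{1}$$

### 2.2 Directed Stochastic Block Model

Let $\Gamma=(\mathcal V,\mathcal E)$ be a known simple graph, the *skeleton*, listing the pairs that can interact. The labels are i.i.d. with law $\pi$, where every $\pi_a>0$. Let $B$ be a nonnegative $k\times k$ matrix with $B_{ab}+B_{ba}\le1$. Given the labels, each pair $\{u,v\}\in\mathcal E$ independently has one of three outcomes:
$$u\rightsquigarrow v\ \text{ w.p. } B_{\sigma_u\sigma_v},\qquad v\rightsquigarrow u\ \text{ w.p. } B_{\sigma_v\sigma_u},\qquad\text{no edge otherwise.}$$
We assume that no two labels have both the same row and the same column in $B$, since such labels describe one community. The DSBM is *attractive* if
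$$B\ \text{ and }\ J-B-B^T\ \text{ are }\mathrm{TP}_2.\tag{A-1}$$

**Two communities.** The model of Cucuringu, Dong and Zhang has the complete skeleton and
$$B_{00}=B_{11}=p/2,\qquad B_{10}=(1-\eta)q,\qquad B_{01}=\eta q,$$
with $\eta\le1/2$. Condition (A-1) becomes $2\sqrt{\eta(1-\eta)}\,q\le p\le q$. This says exactly that $\log\frac{p^2}{4\eta(1-\eta)q^2}$ and $2\log\frac{1-p}{1-q}$ are nonnegative. These are the off-diagonal values of the real part of their Hermitian matrix, as derived in their Appendix B. The condition always holds when $p=q$.

**Ordered communities.** Condition (A-1) also holds for $B_{ab}=p\,\Phi(t_a-t_b)$, where $t_0<\dots<t_{k-1}$ and $\Phi$ is the logistic or Gaussian distribution function, because $\Phi$ is log-concave.

**Homogeneous density.** If $B+B^T=pJ$, the set of pairs carrying an edge is independent of the labels. Conditioning on it gives the DSBM with matrix $B/p$ whose skeleton is the observed graph. In this case our results apply to the observed graph, with constants that do not depend on $p$.

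### 2.3 Problem formulation

A general *observation model* has independent labels, not necessarily identically distributed, and a finite family $\mathcal E$ of nonempty subsets of $\mathcal V$. Given $\sigma$, the finite-valued observations $Y=(Y_e)_{e\in\mathcal E}$ are independent, and $Y_e$ has law $L_e(\cdot\mid\sigma_e)$, where $\sigma_e=(\sigma_u)_{u\in e}$. The model is attractive if
$$L_e(y\mid s\vee t)\,L_e(y\mid s\wedge t)\ge L_e(y\mid s)\,L_e(y\mid t)\quad\text{for all }e,y,s,t.\tag{2}$$
For the DSBM this is (A-1). All parameters are known.

Let $d_u$ be the number of members of $\mathcal E$ containing $u$. Two vertices are adjacent if they lie in a common member. A *view* is a sigma-field generated by a function of $Y$. The *radius-$R$ view* $\mathcal Y_u^R$ is generated by the $Y_e$ for which $e$ contains a vertex within distance $R-1$ of $u$.

The loss is $l(\sigma,\hat\sigma)=\sum_u\mathbb 1(\sigma_u\ne\hat\sigma_u)$. The *Bayes error* $\mathrm{err}$ is the minimum of $\mathbb E\,l(\sigma,\hat\sigma)/N$ over all estimators. We write $\mathrm{err}_R$ for the minimum when each $\hat\sigma_u$ must be $\mathcal Y^R_u$-measurable. Both minima are attained by choosing a most probable label, so
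$$0\le\mathrm{err}_R-\mathrm{err}\le\Delta_R:=\frac1N\sum_u\mathbb E\,d_{\rm TV}\big(\mathbb P(\sigma_u\in\cdot\mid Y),\,\mathbb P(\sigma_u\in\cdot\mid\mathcal Y_u^R)\big).\tag{3}$$

## 3. Main results

### 3.1 Locality of the Bayes rule

**Theorem 1 (Locality on every graph)** *For an attractive DSBM there is a constant $C=C(B,\pi)$ such that, for every skeleton and every $R\ge2$,*
$$\mathrm{err}_R-\mathrm{err}\le C\,\frac{\log^2R}{\sqrt R}.$$
*For two communities with $p=q$, the constant is absolute. In particular, it does not depend on $p$, $\eta$ or $\pi$.*

If a radius-$R$ neighbourhood is a tree, then $R$ rounds of belief propagation compute the local posterior exactly. Hence belief propagation, started from the prior, is asymptotically optimal on every locally tree-like sequence of skeletons, whatever the degree distribution.

### 3.2 General attractive observations

**Theorem 2 (Locality of posterior marginals)** *Consider an attractive observation model, and let $\bar d=\max\{1,(\frac1N\sum_ud_u^2)^{1/2}\}$. For every $R\ge2$,*
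$$\Delta_R\le\frac{16\,k^2\,\bar d\,\log(kR)}{\sqrt R}.$$

The bound does not involve the priors or the laws $L_e$, and hard constraints are allowed.

Attractiveness cannot be dropped. Take a path with $p=1$, $q=0$ and $\pi_1=\frac12+N^{-1/3}$. The data determine the labels up to a global flip, which the majority resolves. Thus $\mathrm{err}\to0$, while $\mathrm{err}_R\to\frac12$ for each fixed $R$.

**Proposition 3 (Side information)** *Let $Y$ come from an attractive observation model, and let $Y'$ be any finite-valued random variable defined jointly with $(\sigma,Y)$. Then*
$$\frac1N\sum_u\mathbb E\,d_{\rm TV}\big(\mathbb P(\sigma_u\in\cdot\mid Y,Y'),\,\mathbb P(\sigma_u\in\cdot\mid Y)\big)\le k\sqrt{\frac{2I(\sigma;Y'\mid Y)}{N}}.$$

### 3.3 Proposed algorithm

A ball of bounded radius can still contain most of the graph. The following algorithm handles vertices of large degree first.

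> **Algorithm 1: Local Bayes clustering**
>
> **Input:** skeleton $\Gamma$, directed graph, parameters $B,\pi$, integers $R,D\ge2$.
>
> **Output:** community labels $\hat\sigma$.
>
> 1. Let $\mathcal V_+=\{v:d_v>D\}$. Give each $v\in\mathcal V_+$ its most probable label, using only the outcomes on pairs containing $v$.
> 2. For $u\notin\mathcal V_+$, let $S_u^R$ be the set of vertices within distance $R-1$ of $u$ in $\Gamma-\mathcal V_+$.
> 3. Treat the labels from step 1 as true. By enumeration, give $u$ its most probable label, using the outcomes on all pairs of $\Gamma$ that meet $S_u^R$. If these data have probability zero, choose any label.

**Theorem 4 (No information–computation gap)** *For an attractive DSBM and $\epsilon>0$, there are $R,D,C_\epsilon$, depending only on $B,\pi,\epsilon$, with the following property. On every skeleton, Algorithm 1 uses $O(|\mathcal E|)+C_\epsilon N$ arithmetic operations and satisfies*
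$$\mathbb E\,l(\sigma,\hat\sigma)/N\le\mathrm{err}+\epsilon.$$

### 3.4 The Bayes error at constant degree

Now take the complete skeleton and $B=W/N$, where $W$ is fixed and has positive entries. Put $S=W+W^T$.

The observed graph converges locally to the following tree. The root has a label drawn from $\pi$. A vertex with label $a$ has independent $\mathrm{Poisson}(W_{ab}\pi_b)$ and $\mathrm{Poisson}(W_{ba}\pi_b)$ numbers of children with label $b$, joined by outgoing and incoming edges respectively.

Let $e_R$ be the Bayes error for the root label given the unlabelled directed tree to depth $R$, and let $e_\infty=\lim_Re_R$. The root posterior is computed by belief propagation, with $\nu_v=\pi$ at depth $R$ and
$$\nu_v(a)\propto\pi_a\,e^{-(S\pi)_a}\prod_{w:\,v\rightsquigarrow w}(W\nu_w)_a\prod_{w:\,w\rightsquigarrow v}(W^T\nu_w)_a,$$
where $w$ ranges over the children of $v$.

**Theorem 5 (Optimality of belief propagation)** *As $N\to\infty$, the expected error rate of $R$ rounds of belief propagation tends to $e_R$. Moreover, $\mathrm{err}\to e_\infty$ in each of the following cases.*

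*(a) $W$ is $\mathrm{TP}_2$, and for some $\lambda\in[0,1)$ we have $y^TSy\le\lambda\|y\|_1^2$ whenever $\sum_ay_a=0$.*

*(b) The model has two communities with $\pi=(\frac12,\frac12)$, $p=\alpha/N$ and $q=\beta/N$, for any $\alpha,\beta>0$ and $\eta\in(0,\frac12)$.*

For two communities of arbitrary proportions, case (a) reads $2\sqrt{\eta(1-\eta)}\,\beta\le\alpha<\beta+2$. It follows from our rearrangement method. Case (b) extends the argument of Yu and Polyanskiy (2022) to directed edges. Both are proved in Appendix B.

## 4. Rearrangement analysis

Suppose that distant data affect the posterior at many vertices. We show that the labels can then be rearranged so that they explain the data almost as well and retain their conditional entropy, but lose much of their unconditional entropy. The chain rule makes this impossible. There are three steps.

(i) We construct the rearranged labels and prove an entropy inequality (Section 4.1).

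(ii) We use attractiveness to bound the loss in likelihood by martingale increments in the radius (Section 4.2).

(iii) We sum over radii to obtain the rate (Section 4.3).

### 4.1 An entropy inequality

Let $\xi$ be uniform on $(0,1)$. For a finite-valued random vector $X$, define its *monotone rearrangement* $X^\downarrow$ by
$$X_i^\downarrow=\max\{s:\mathbb P(X_i\ge s)\ge\xi\},\quad\text{so that}\quad X_i^\downarrow\ge s\iff\xi\le\mathbb P(X_i\ge s).\tag{4}$$
Each coordinate keeps its law, and all coordinates use the same $\xi$. The next lemma is classical, and we prove it in Appendix A.

**Lemma 6 (Lorentz)** *Let $X$ take values in a finite set $\Lambda\subset\mathbb R^n$ closed under $\vee$ and $\wedge$, and let $g:\Lambda\to\mathbb R$ be supermodular. Then $X^\downarrow\in\Lambda$ almost surely, and $\mathbb Eg(X^\downarrow)\ge\mathbb Eg(X)$.*

In the rest of this subsection, the labels are independent and $Y$ is any finite-valued observation.

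**Generating the labels from the data.** Draw $Y$ first. Let $\omega=(\omega_1,\dots,\omega_N)$ and $\xi$ consist of independent uniform variables on $(0,1)$, independent of $Y$. For $u=1,\dots,N$ in turn, set
$$Q_{u,a}=\mathbb P(\sigma_u\ge a\mid Y,\sigma_1,\dots,\sigma_{u-1}),\qquad\sigma_u\ge a\iff\omega_u\le Q_{u,a}.$$
Then $(\sigma,Y)$ has the correct joint law. The vector $Q_u=(Q_{u,0},\dots,Q_{u,k})$ is a function of $(Y,\omega_{<u})$.

**Rearranging within a view.** For a view $\mathcal G$, let $\sigma^{\mathcal G}$ be the monotone rearrangement of $\sigma$ under its conditional law given $(\mathcal G,\omega)$. Explicitly,
$$x^{\mathcal G}_{u,a}=\mathbb P(\sigma_u\ge a\mid\mathcal G,\omega),\qquad\sigma_u^{\mathcal G}\ge a\iff\xi\le x^{\mathcal G}_{u,a}.$$
For two views this gives
$$\mathbb P(\sigma_u^{\mathcal G}\ne\sigma_u^{\mathcal G'}\mid Y,\omega)\le\sum_a|x^{\mathcal G}_{u,a}-x^{\mathcal G'}_{u,a}|.\tag{5}$$
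Here and below, thresholds $a$ range over $1,\dots,k-1$.

Once $\omega$ is fixed, all remaining uncertainty about $\sigma_u$ comes from data outside the view. We measure it by
$$m_u(\mathcal G)=\sum_a\mathbb E\,h(x^{\mathcal G}_{u,a}).$$
This quantity controls the posterior:
$$\mathbb E\,d_{\rm TV}\big(\mathbb P(\sigma_u\in\cdot\mid Y),\,\mathbb P(\sigma_u\in\cdot\mid\mathcal G)\big)\le m_u(\mathcal G).\tag{6}$$
Indeed, the distance is at most $\sum_a|\mathbb P(\sigma_u\ge a\mid Y)-\mathbb P(\sigma_u\ge a\mid\mathcal G)|$. Write $x=x^{\mathcal G}_{u,a}$. Since $\omega$ is independent of $Y$, the $a$-th difference equals $\mathbb E[\mathbb 1(\sigma_u\ge a)-x\mid Y]$. Finally, $\mathbb E|\mathbb 1(\sigma_u\ge a)-x|=2\mathbb Ex(1-x)\le\mathbb Eh(x)$.

The main lemma allows every vertex to use a different view.

**Lemma 7 (Entropy inequality)** *Let $\mathcal G_1,\dots,\mathcal G_N$ be any views, and put $\tilde\sigma_u=\sigma_u^{\mathcal G_u}$. Then*
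$$\frac1{2k^2}\sum_um_u(\mathcal G_u)^2\ \le\ H(\sigma)-H(\tilde\sigma\mid\xi)\ \le\ H(Y\mid\tilde\sigma)-H(Y\mid\sigma).$$

**Proof** We first show that
$$H(\tilde\sigma\mid Y,\xi)\ge H(\sigma\mid Y).\tag{7}$$
A label with tail probabilities $1=q_0\ge\dots\ge q_k=0$ has entropy
$$g(q)=\sum_{j=0}^{k-1}\varphi(q_j-q_{j+1}),\qquad\varphi(t)=-t\log t.$$
A concave function of a difference is supermodular. Hence $g$ is supermodular on the lattice of such sequences.

Let $\widetilde Q_u$ be the monotone rearrangement of $Q_u$ given $(\mathcal G_u,\omega)$. This conditional law has finite support and depends on $\omega$ only through $\omega_{<u}$. So $\widetilde Q_u$ is a function of $(Y,\xi,\omega_{<u})$. By (4),
$$\tilde\sigma_u\ge a\iff\xi\le\mathbb P(Q_{u,a}\ge\omega_u\mid\mathcal G_u,\omega)\iff\omega_u\le\widetilde Q_{u,a}.$$
Thus, given $(Y,\xi,\omega_{<u})$, the labels $\tilde\sigma_{<u}$ are determined and $\tilde\sigma_u$ has tail probabilities $\widetilde Q_u$. Lemma 6, applied conditionally, gives
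$$H(\tilde\sigma_u\mid Y,\xi,\tilde\sigma_{<u})\ge H(\tilde\sigma_u\mid Y,\xi,\omega_{<u})=\mathbb Eg(\widetilde Q_u)\ge\mathbb Eg(Q_u)=H(\sigma_u\mid Y,\sigma_{<u}).$$
Summing over $u$ proves (7).

Since $\xi$ is independent of $Y$, the chain rule and (7) give
$$H(\tilde\sigma\mid\xi)+H(Y\mid\tilde\sigma,\xi)=H(Y)+H(\tilde\sigma\mid Y,\xi)\ge H(\sigma)+H(Y\mid\sigma).$$
As $H(Y\mid\tilde\sigma,\xi)\le H(Y\mid\tilde\sigma)$, this proves the second inequality of the lemma.

For the first, each $\tilde\sigma_u$ has the law of $\sigma_u$, and the true labels are independent. Therefore
$$H(\sigma)-H(\tilde\sigma\mid\xi)\ge\sum_u\big(H(\tilde\sigma_u)-H(\tilde\sigma_u\mid\xi)\big)=\sum_uI(\tilde\sigma_u;\xi).$$
Fix $u,a$ and write $x=x^{\mathcal G_u}_{u,a}$. Put $f(t)=\mathbb P(x\ge t)=\mathbb P(\tilde\sigma_u\ge a\mid\xi=t)$ and $\bar f=\int_0^1f$. Data processing and Pinsker's inequality give $I(\tilde\sigma_u;\xi)\ge2\int_0^1(f-\bar f)^2$.

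We have $\int_0^1h'=0$. Also $\int_0^1(h')^2<4$, since this integral is the variance of the standard logistic law. Consequently,
$$\mathbb Eh(x)=\int_0^1h'f=\int_0^1h'\,(f-\bar f)\le\sqrt{2I(\tilde\sigma_u;\xi)}.$$
Summing over $a$ gives $m_u(\mathcal G_u)^2\le2k^2I(\tilde\sigma_u;\xi)$. ∎

### 4.2 Bounding the loss in likelihood

Now let the model be attractive, and let $\mathcal G$ be a view that determines $Y_e$. By (2), the set $\{s:L_e(Y_e\mid s)>0\}$ is closed under $\vee$ and $\wedge$, and the log-likelihood is supermodular on it. Gibbs' inequality and Lemma 6, applied given $(\mathcal G,\omega)$, yield
$$H(Y_e\mid\sigma_e^{\mathcal G})\le-\mathbb E\log L_e(Y_e\mid\sigma_e^{\mathcal G})\le-\mathbb E\log L_e(Y_e\mid\sigma_e)=H(Y_e\mid\sigma_e).\tag{8}$$
So rearrangement costs nothing when the vertices of $e$ share a view.

**Proof of Proposition 3** Apply Section 4.1 to the observation $(Y,Y')$, with every $\mathcal G_u$ generated by $Y$. Summing (8) over $e$ gives $H(Y\mid\tilde\sigma)\le H(Y\mid\sigma)$. Hence
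$$H(Y,Y'\mid\tilde\sigma)-H(Y,Y'\mid\sigma)\le H(Y'\mid Y)-H(Y'\mid Y,\sigma)=I(\sigma;Y'\mid Y).$$
Lemma 7, (6) and the Cauchy–Schwarz inequality finish the proof. ∎

Neighbouring vertices have different local views. On an expander, these views can differ in a constant fraction of their observations. However, each lies within the other once the radius is increased by one.

Write $x^r_{u,a}$ and $m_u^r$ for the quantities associated with $\mathcal Y_u^r$. Then $(x^r_{u,a})_{r\ge1}$ is a martingale. Put
$$\delta_u^r=\sum_a\mathbb E|x_{u,a}^{r+1}-x_{u,a}^r|.$$

**Lemma 8** *In an attractive model, for every $r\ge1$ and any numbers $M_u\ge1$,*
$$\sum_u(m_u^r)^2\le2k^2\sum_ud_u\big(\delta_u^r\log(kM_u)+1/M_u\big).$$

**Proof** Use Lemma 7 with $\mathcal G_u=\mathcal Y_u^r$. For $e\in\mathcal E$, let $\mathcal G_e$ be generated by all $\mathcal Y_u^r$ with $u\in e$. It determines $Y_e$, and
$$\mathcal Y_u^r\subseteq\mathcal G_e\subseteq\mathcal Y_u^{r+1}\qquad(u\in e).\tag{9}$$
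Thus $x^{\mathcal G_e}_{u,a}-x^r_{u,a}=\mathbb E[x^{r+1}_{u,a}-x^r_{u,a}\mid\mathcal G_e,\omega]$. By (5) and Jensen's inequality,
$$\mathbb P(\sigma_u^{\mathcal G_e}\ne\tilde\sigma_u)\le\delta_u^r.\tag{10}$$
Using (8), Fano's inequality and (1), we obtain
$$
\begin{aligned}
H(Y_e\mid\tilde\sigma_e)&\le H(Y_e\mid\sigma_e^{\mathcal G_e})+\sum_{u\in e}H(\sigma_u^{\mathcal G_e}\mid\tilde\sigma_u)\\
&\le H(Y_e\mid\sigma_e)+\sum_{u\in e}\big(\delta_u^r\log(kM_u)+1/M_u\big).
\end{aligned}
$$
Sum over $e$, using $H(Y\mid\tilde\sigma)\le\sum_eH(Y_e\mid\tilde\sigma_e)$ and $H(Y\mid\sigma)=\sum_eH(Y_e\mid\sigma_e)$. ∎

### 4.3 Proof of Theorems 1 and 2

We need two further lemmas, proved in Appendix A. The first expresses the fact that a bounded martingale cannot make large steps at many radii.

**Lemma 9** *The sequence $m_u^r$ is nonincreasing in $r$, and $\delta_u^r\le2\sqrt{m_u^r(m_u^r-m_u^{r+1})}$. Suppose that $K\ge k$, that weights $w_u\ge0$ satisfy $\sum_uw_u^2\le NK^2$, and that*
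$$\sum_u(m_u^r)^2\le\sum_uw_u\delta_u^r+NK^2/R\qquad(1\le r<R).$$
*Then $\Delta_R\le8K/\sqrt R$.*

The second says that, in an attractive DSBM, a vertex of large degree is identified by its own edges. Let $P_b$ be the law of the outcome (outgoing, incoming or absent) on a pair containing $u$, given only $\sigma_u=b$.

**Lemma 10** *In an attractive DSBM there is $\kappa>0$ such that $\sum_y\sqrt{P_b(y)P_c(y)}\le e^{-\kappa}$ for all $b\ne c$. For any such $\kappa$, we have $m_u^1\le k^2e^{-\kappa d_u}$. The most probable label given $\mathcal Y_u^1$ is wrong with probability at most $ke^{-\kappa d_u}$.*

**Proof of Theorem 2** Take $M_u=R$ in Lemma 8. Then Lemma 9 applies with $w_u=2k^2d_u\log(kR)$ and $K=2k^2\bar d\log(kR)$. ∎

**Proof of Theorem 1** Take $M_u=R\max\{d_u,1\}$ in Lemma 8. This gives
$$\sum_u(m_u^r)^2\le2k^2\sum_{u:\,d_u\ge1}d_u\log(kRd_u)\,\delta_u^r+2k^2N/R.$$
Lemmas 9 and 10 give $\delta_u^r\le2k^2e^{-\kappa d_u}$. If $d_u>4\kappa^{-1}\log R$, then $e^{-\kappa d_u}\le R^{-2}e^{-\kappa d_u/2}$, so the term of $u$ is $O(1/R)$. For every other vertex, the coefficient of $\delta_u^r$ is $O(\log^2R)$. The implied constants depend only on $k$ and $\kappa$. Lemma 9 with $K=O(\log^2R)$, followed by (3), proves the first claim.

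Now consider two communities with $p=q$. By conditioning on the observed graph, we may assume $p=1$. Put $\gamma=1-2\eta$. Then $d_{\rm TV}(P_0,P_1)=\gamma/2$ for every $\pi$, so
$$\sum_y\sqrt{P_0(y)P_1(y)}\le\sqrt{1-\gamma^2/4}\le e^{-\gamma^2/8}.$$
If $\gamma\ge\frac12$, the preceding argument applies with $\kappa=1/32$.

If $\gamma<\frac12$, we replace Fano's inequality by a direct estimate. The log-likelihood is
$$\log L(u\rightsquigarrow v\mid s,t)=-\log2+\tfrac12\log\tfrac{1-\eta}{\eta}\,(s-t)+\tfrac12\log(1-\gamma^2)\,|s-t|,$$
and the linear term changes sign for the opposite orientation.

For $u\in e$, both $\mathcal Y_u^r$ and $\mathcal G_e$ determine $Y_e$. Therefore $(Y_e,\tilde\sigma_u)$ and $(Y_e,\sigma_u^{\mathcal G_e})$ both have the law of $(Y_e,\sigma_u)$, and the linear terms cancel in expectation. Since $-\frac12\log(1-\gamma^2)\le\gamma^2$, inequalities (8) and (10) give
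$$
\begin{aligned}
H(Y_e\mid\tilde\sigma_e)-H(Y_e\mid\sigma_e)&\le\mathbb E\log L(Y_e\mid\sigma_e^{\mathcal G_e})-\mathbb E\log L(Y_e\mid\tilde\sigma_e)\\
&\le\gamma^2(\delta_u^r+\delta_v^r).
\end{aligned}
$$
Lemma 7 now yields $\sum_u(m_u^r)^2\le8\sum_u\gamma^2d_u\delta_u^r$, where $\delta_u^r\le8e^{-\gamma^2d_u/8}$. Each term with $\gamma^2d_u>16\log R$ is $O(1/R)$, and all other coefficients are $O(\log R)$. These constants are absolute, so Lemma 9 completes the proof. ∎

## 5. Algorithmic implementation and complexity

**Proof of Theorem 4** We first analyse an oracle version of Algorithm 1, which receives the true labels of $\mathcal V_+$. Add the observations $Y_{\{v\}}=\sigma_v$ for $v\in\mathcal V_+$. Observations of a single label always satisfy (2).

Repeat Section 4 with the following views.

- For $u\notin\mathcal V_+$, let $\mathcal Y_u^r$ be generated by the labels of $\mathcal V_+$ and the outcomes on pairs meeting $S_u^r$.
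- For $v\in\mathcal V_+$, let $\mathcal Y_v^r$ contain all observations.
- Let $\mathcal G_e$ be generated by the $\mathcal Y_u^r$ with $u\in e\setminus\mathcal V_+$. If $e\subseteq\mathcal V_+$, let it contain all observations.

Every one of these views determines the labels of $\mathcal V_+$. Those labels are unchanged by rearrangement, so (10) holds for them, with $m_v^r=\delta_v^r=0$. For the other vertices, (9) still holds. So does the bound on $m_u^1$ in Lemma 10, because their first view contains all incident outcomes.

The first part of the proof of Theorem 1 therefore applies, with a constant independent of $D$. Extra observations cannot increase the Bayes error. Hence we can choose $R=R(B,\pi,\epsilon)$ so that the oracle algorithm has error rate at most $\mathrm{err}+\epsilon/2$ for every $D$.

The oracle's decision at $u\notin\mathcal V_+$ uses only those labels of $\mathcal V_+$ that are adjacent to $S_u^R$. A mistake at $v\in\mathcal V_+$ in step 1 can therefore change at most $1+d_vD^R\le1+d_v^{R+1}$ outputs. By Lemma 10, this mistake has probability at most $ke^{-\kappa d_v}$. Choose $D$ so that
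$$ke^{-\kappa d}(1+d^{R+1})\le\epsilon/2\qquad\text{for all }d>D.$$
The actual and oracle outputs then differ on at most $\epsilon N/2$ vertices in expectation.

Step 1 needs only the number of outcomes of each type at each vertex. Step 3 enumerates the labels of at most $D^{R+1}$ vertices. This gives the stated operation count. ∎

## 6. Concluding remarks and discussions

For attractive directed block models, global computation gives no advantage over local computation in the limiting fraction of misclustered vertices. The proof uses two properties of the model. Sorting the labels cannot lower their expected log-likelihood, and independent labels have the largest entropy allowed by their marginals.

The results have several limits. The guarantees are additive and averaged over vertices, so they do not determine error exponents when the Bayes error tends to zero. The labels have an independent prior and the parameters are known. Cyclic meta-graphs are not covered, and neither is the case $p>q$ on a general skeleton.

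The enumeration in Algorithm 1 has a constant that is doubly exponential in a power of $1/\epsilon$. On tree-like graphs, belief propagation avoids this cost. It would be useful to find an equally practical method for graphs with many short cycles. We also do not know whether the decay in Theorem 1 can be made exponential in $R$.

## Appendix A. Proofs in rearrangement analysis

### A.1 Proof of Lemma 6

Consider the laws on $\Lambda$ that have the same one-dimensional marginals as $X$ and under which $g$ has mean at least $\mathbb Eg(X)$. They form a nonempty compact set. Choose one that maximizes the mean of $(\sum_is_i)^2$.

Suppose its support contains incomparable points $s,t$. Move a small equal mass from $s,t$ to $s\vee t,s\wedge t$. This preserves the marginals, does not decrease the mean of $g$, and strictly increases the objective, a contradiction.

The support is therefore a chain. List its points in decreasing order and assign them consecutive subintervals of $(0,1)$ with the corresponding masses. Each coordinate becomes a nonincreasing function of $\xi$ with the prescribed law. The resulting vector equals $X^\downarrow$ almost surely. ∎

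### A.2 Proof of Lemma 9

Write $x=x^r_{u,a}$ and $x'=x^{r+1}_{u,a}$. Since $\mathbb E[x'\mid x]=x$,
$$\mathbb Eh(x)-\mathbb Eh(x')=\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(x')\,\|\,\mathrm{Ber}(x)\big)\ge0.\tag{11}$$
Let $(y,y')=(x,x')$ when $x\le\frac12$, and $(y,y')=(1-x,1-x')$ otherwise. Relative entropy dominates squared Hellinger distance, so (11) is at least $\mathbb E(\sqrt{y'}-\sqrt y)^2$. Also $\mathbb E(\sqrt{y'}+\sqrt y)^2\le4\mathbb Ey\le4\mathbb Eh(x)$. By Cauchy–Schwarz,
$$\mathbb E|x'-x|\le2\sqrt{\mathbb Eh(x)\,\big(\mathbb Eh(x)-\mathbb Eh(x')\big)}.$$
Summing over $a$, with Cauchy–Schwarz again, proves the bound on $\delta_u^r$. A further application and telescoping give
$$\frac1r\sum_{s=r}^{2r-1}\delta_u^s\le\frac{2m_u^r}{\sqrt r}.$$

Let $b_r=(\frac1N\sum_u(m_u^r)^2)^{1/2}$. For $2r\le R$, averaging the hypothesis over the radii $r,\dots,2r-1$ yields
$$b_{2r}^2\le\frac{2Kb_r}{\sqrt r}+\frac{K^2}{2r}.$$
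We have $b_1\le k\le K$. If $b_r\le5K/\sqrt r$, then $b_{2r}^2\le21K^2/(2r)$. By induction, $b_r\le5K/\sqrt r$ for every power of two $r\le R$. Monotonicity and (6) give $\Delta_R\le b_R\le8K/\sqrt R$. ∎

### A.3 Proof of Lemma 10

Write $L(y\mid b,t)$ for the probability of outcome $y$ when $u$ has label $b$ and its neighbour has label $t$. Then $P_b(y)=\sum_t\pi_tL(y\mid b,t)$. Put $Z_b(y)=\sum_tt\,\pi_tL(y\mid b,t)$. For $b<c$,
$$P_b(y)Z_c(y)-Z_b(y)P_c(y)=\sum_{t<t'}\pi_t\pi_{t'}(t'-t)\big[L(y\mid b,t)L(y\mid c,t')-L(y\mid b,t')L(y\mid c,t)\big].$$
Every bracket is nonnegative by (A-1).

Suppose $P_b=P_c$. Then $Z_c(y)\ge Z_b(y)$ for all $y$. Both sides sum over $y$ to $\sum_tt\pi_t$, so equality holds and every bracket vanishes. The vectors $L(y\mid b,\cdot)$ and $L(y\mid c,\cdot)$ are thus proportional. They have the same $\pi$-average, so they are equal. This contradicts the assumption that the communities are distinct. Hence $P_b\ne P_c$, and $\kappa$ exists.

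Given $\sigma_u=b$, the $d_u$ incident outcomes are i.i.d. with law $P_b$. Let $z_a=\mathbb P(\sigma_u\ge a\mid\mathcal Y_u^1)$. Concavity of $h$ and (1) give
$$\mathbb Eh(x^1_{u,a})\le\mathbb Eh(z_a)\le2\,\mathbb E\sqrt{z_a(1-z_a)}\le2\sum_{b<a\le c}\sqrt{\pi_b\pi_c}\,e^{-\kappa d_u}\le ke^{-\kappa d_u}.$$
Summing over $a$ bounds $m_u^1$. Finally, a union bound and $\min(s,t)\le\sqrt{st}$ bound the error of the most probable label by $\sum_{b<c}\sqrt{\pi_b\pi_c}\,e^{-\kappa d_u}\le ke^{-\kappa d_u}$. ∎

## Appendix B. Proof of Theorem 5

Let $A$ be the observed adjacency matrix. In this appendix, distances and degrees refer to the observed graph with directions ignored. The view $\mathcal Y_u^r$ is generated by the list of directed edges having an endpoint within distance $r-1$ of $u$.

By the standard branching-process coupling, the labelled radius-$R$ neighbourhood converges in total variation to the tree of Section 3.4. Vertex names carry no information, by exchangeability. Hence both $\mathrm{err}_R$ and the error rate of $R$ rounds of belief propagation tend to $e_R$. It remains to prove $\liminf_N\mathrm{err}\ge e_\infty$.

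### B.1 Case (a)

Constants here depend only on $W$, $\pi$ and $\lambda$. Let $\hat\pi(s)$ be the empirical law of a labelling $s$. Uniformly in $s$, the log-likelihood is
$$\mathcal L(A;s)=\sum_{u,v}A_{uv}\log\frac{W_{s_us_v}}N-\frac N2\hat\pi(s)^TS\hat\pi(s)+O\Big(1+\frac1N\sum_{u,v}A_{uv}\Big).$$
Apply Lemma 7 with $\mathcal G_u=\mathcal Y_u^r$, and put $\mathcal D=H(\sigma)-H(\tilde\sigma\mid\xi)$. By Gibbs' inequality,
$$\mathcal D\le\mathbb E[\mathcal L(A;\sigma)-\mathcal L(A;\tilde\sigma)].\tag{12}$$

**The edge term.** Fix $u\ne v$, and let $\mathcal G$ be generated by $\mathcal Y_u^r$ and $\mathcal Y_v^r$. Since $\log W$ is supermodular and $\mathcal G$ determines $A_{uv}$, Lemma 6 gives
$$\mathbb E\big[A_{uv}\log W_{\sigma_u\sigma_v}\big]\le\mathbb E\big[A_{uv}\log W_{\sigma_u^{\mathcal G}\sigma_v^{\mathcal G}}\big].$$
The event $\{A_{uv}=1\}$ belongs to $\mathcal Y_u^r$, and on this event $\mathcal Y_u^{r+1}$ determines $\mathcal G$. As in (10),
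$$\mathbb P(A_{uv}=1,\ \sigma_u^{\mathcal G}\ne\tilde\sigma_u)\le\sum_a\mathbb E\big[A_{uv}|x_{u,a}^{r+1}-x_{u,a}^r|\big],$$
and likewise at $v$. The edge term in (12) is therefore at most
$$C\sum_{u,a}\mathbb E\big[d_u|x_{u,a}^{r+1}-x_{u,a}^r|\big]\le C'\sum_u\sqrt{m_u^r-m_u^{r+1}}.$$
The last step uses Cauchy–Schwarz, $\mathbb Ed_u^2=O(1)$, and Pinsker's inequality in (11).

**The quadratic term.** Both $\hat\pi(\sigma)$ and $\hat\pi(\tilde\sigma)$ have mean $\pi$, and the former has covariance $O(1/N)$. With $y=\hat\pi(\tilde\sigma)-\pi$, the contribution to (12) is
$$\frac N2\mathbb E[y^TSy]+O(1)\le\lambda N\,\mathbb E\,\mathrm{KL}\big(\hat\pi(\tilde\sigma)\,\|\,\pi\big)+O(1),$$
by the hypothesis and Pinsker's inequality.

There are at most $(N+1)^k$ empirical laws, and each law $\rho$ arises from at most $e^{NH(\rho)}$ labellings. Hence
$$\mathcal D\ge NH(\pi)-H(\tilde\sigma)\ge N\,\mathbb E\,\mathrm{KL}\big(\hat\pi(\tilde\sigma)\,\|\,\pi\big)-k\log(N+1).$$

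Combining these estimates gives
$$(1-\lambda)\mathcal D\le C'\sum_u\sqrt{m_u^r-m_u^{r+1}}+O(\log N).$$
Use the first inequality of Lemma 7 and average over $r=1,\dots,R$. This yields $\frac1N\sum_u(m_u^R)^2=O(R^{-1/2}+\log N/N)$. By (3) and (6), $\liminf_N\mathrm{err}\ge e_R-O(R^{-1/4})$. Let $R\to\infty$. ∎

### B.2 Case (b)

Use labels $\pm1$, with $+1$ for the source. Put
$$d=\frac{\alpha+\beta}2,\qquad\theta=\frac{\alpha-\beta}{\alpha+\beta},\qquad g=\frac{\beta(1-2\eta)}{\alpha+\beta}\in(0,1).$$
Each tree vertex has $\mathrm{Poisson}(d)$ children. Given its label $\sigma$, a child has label $\tau$ and edge direction $s$ (with $s=1$ for outgoing and $s=-1$ for incoming) with probability $\frac14(1+\theta\sigma\tau+gs(\sigma-\tau))$.

**Channel comparison.** A symmetric binary-input channel is described by the law of its bias $M=|\mathbb E[\sigma\mid\text{output}]|$. We write $M\preceq M'$ if the first channel is a degradation of the second. This holds exactly when $\mathbb E\max(M,t)\le\mathbb E\max(M',t)$ for all $t\in[0,1]$ (Richardson and Urbanke, 2008, Chapter 4).

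Let $\mathsf Q(M)$ be the bias obtained from $\mathrm{Poisson}(d)$ conditionally independent uses of the channel. Theorem 11 of Yu and Polyanskiy (2022), with zero edge noise and Poisson degrees, states that for every $M$ and $0<\phi<1$,
$$\phi\,\mathsf Q(M)\preceq c\,\mathsf Q(\phi M)\quad\text{for some }c\in[0,1).\tag{13}$$

Let $\mathsf T(M)$ be the bias for a parent, given one edge direction and an observation of the child with bias $M$. This channel is symmetric, since flipping all labels and reversing all edges preserves the model. Given $M$, Bayes' rule shows that $\mathsf T(M)$ equals $|g\pm\theta M|/(1\mp gM)$ with probability $(1\mp gM)/2$. We claim that
$$\phi\,\mathsf T(M)\preceq\mathsf T(\phi M)\qquad(0\le\phi\le1).\tag{14}$$
It suffices to show, for $M,t\in[0,1]$, that
$$\sum_\pm\max\{\phi|g\pm\theta M|,\ t(1\mp gM)\}\le\sum_\pm\max\{|g\pm\theta\phi M|,\ t(1\mp g\phi M)\}.$$
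Choosing the second entry in both maxima gives $2t$ on either side. Choosing both first entries gives $2\phi\max(g,|\theta|M)$ on the left and $2\max(g,\phi|\theta|M)$ on the right, which is no smaller. A mixed choice on the left equals $\phi|g+\theta z|+t(1+gz)$ for some $z=\pm M$. There are two cases.

- If $g+\theta z\ge0$, the right side is at least $g+\theta\phi z+t(1+g\phi z)$. This exceeds the mixed choice by $g(1-\phi)(1-tz)\ge0$.
- If $g+\theta z<0$, the right side is at least $g-\theta\phi z+t(1-g\phi z)$. This exceeds the mixed choice by $g(1+\phi)(1-tz)\ge0$.

This proves (14).

**Boundary labels are irrelevant.** Let $M_-$ be the limiting root bias given the directed tree to depth $R$, as $R\to\infty$. Let $M_+$ be the limit when the depth-$R$ labels are also revealed. The map $\mathsf Q\mathsf T$ is weakly continuous and preserves $\preceq$. Its iterates from $0$ and from $1$ are monotone, so both limits exist and are fixed points. We have $M_-\preceq M_+$, and $\mathbb EM_->0$ because $g>0$.

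Following Yu and Polyanskiy, let $\phi$ be the largest number in $[0,1]$ with $\phi M_+\preceq M_-$. Jensen's inequality gives $\phi\ge\mathbb EM_->0$. If $\phi<1$, then (13) and (14) give
$$\phi M_+=\phi\,\mathsf Q\mathsf T(M_+)\preceq c\,\mathsf Q(\phi\mathsf T(M_+))\preceq c\,\mathsf Q\mathsf T(\phi M_+)\preceq c\,M_-$$
for some $c<1$, necessarily positive. Rescaling yields $\min(1,\phi/c)\,M_+\preceq M_-$, contrary to maximality. Thus $\phi=1$ and $\mathbb EM_+=\mathbb EM_-$.

**Returning to the graph.** When estimating $\sigma_u$, reveal every label at distance at least $R$ from $u$. This can only reduce the error. The number of unrevealed vertices is bounded in probability, and each community has $N/2+o(N)$ vertices with high probability.

The absent edges at each unrevealed vertex therefore contribute a likelihood factor $e^{-d}(1+o(1))$ for either label. These factors cancel, leaving asymptotically the tree posterior with the depth-$R$ labels revealed. Letting $N\to\infty$ and then $R\to\infty$ gives
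$$\liminf_N\mathrm{err}\ge\tfrac12(1-\mathbb EM_+)=\tfrac12(1-\mathbb EM_-)=e_\infty.\qquad∎$$
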